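# The Size of a Linear Program for Piecewise Linear Lexicographic Programming and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown, Gedlaman, and Martinez rewrote a two-objective case of the General Linear Piecewise Lexicographic Programming (GLPwLgP) problem as a linear program (LP) of linear size, and asked for an LP that handles more objectives. We determine how large such an LP has to be when its coefficients are affine functions of the data and it is correct for all real data. With $m$ equations, $2m$ variables, and $\lceil m^\kappa\rceil$ objectives, the least possible number of nonzero coefficients is $m^{\omega(\kappa)+o(1)}$. Here $\omega(\kappa)$ is the exponent of multiplying an $m\times m$ matrix by an $m\times m^\kappa$ matrix. Hence, for $\kappa\le 1$, nearly linear size is possible exactly when $\kappa$ is at most the dual exponent of matrix multiplication. The LP that attains the bound needs no precomputed priority weights. For a generic choice of its costs, its basic optimal solutions correspond one-to-one to the corner optimal solutions.

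**Key words:** Lexicographic Optimization, Piecewise Linear Functions, Linear Programming Formulations, Lower Bounds, Border Rank

## 1 Introduction

A modeler with several goals can often rank them without being able to price one against another. This leads to the lexicographic order, in which $v<_L w$ if the first nonzero entry of $w-v$ is positive. When the goals are convex and piecewise linear, the problem can be solved with one LP per goal. We study the cost of using a single LP instead.

For $k=1,\dots,p$ and $j=1,\dots,n$, take *breakpoints* $h^-_{kj}\le h^+_{kj}$ and *slopes* $c^-_{kj},c^+_{kj}>0$. Set

$$\gamma^k_j(x)=\max\{h^-_{kj}-x_j,0\},\qquad \rho^k_j(x)=\max\{x_j-h^+_{kj},0\},$$

$$D_k(x)=(c_k^-)^T\gamma^k(x)+(c_k^+)^T\rho^k(x).$$

The GLPwLgP problem of [1] is

$$\min\{D(x):Ax=b\},$$

where $D=(D_1,\dots,D_p)^T$ is ordered lexicographically and $A\in\mathbb R^{m\times n}$ has rank $m$, with $1\le m<n$. We call $t=(A,b,c^-,c^+,h^-,h^+)$ an *instance of type* $(p,m,n)$ and write $O(t)$ for its optimal set. Breakpoints are finite until the end of Section 3.

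Let $\beta(x)$ be the set of $j$ for which $x_j$ is none of the breakpoints $h^\pm_{kj}$. A feasible $x$ is a *corner* if the columns of $A$ indexed by $\beta(x)$ are linearly independent. A *basic optimal solution* of an LP is an optimal extreme point.

The LP in [1] treats two objectives, the first of which only enforces $x\ge 0$. It represents the second through the constraints

$$\gamma^k\ge0,\qquad x+\gamma^k\ge h_k^-,\qquad \rho^k\ge 0,\qquad x-\rho^k\le h_k^+. \tag{1}$$

This LP is a fixed template into which the data are written. It has $mn+O(n)$ nonzero coefficients, and optimal corners become basic optimal solutions. The authors ask for an LP that handles more objectives, and whether basic optimal solutions always come from corners. We make the first question quantitative.

**Definition 1 (Formulation)** *A* **formulation** *of type $(p,m,n)$ is a linear program*

$$\min\{f(t)^Tz: M(t)z\ge r(t)\}$$

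*whose entries are affine functions of $t$, whose variables $z$ include $x$, and whose optimal set projects onto $O(t)$ for every real instance $t$ of that type. Its* **size** *is the number of entries of $M$, $r$, and $f$ that are not identically zero.*

Equations are written as pairs of inequalities, and an entry such as $A_{11}+A_{22}$ counts once. Let $S(p,m,n)$ be the least size of a formulation. Theorems 2 and 3 show that, for each fixed $\kappa\ge0$,

$$\tfrac18\, m^{\omega(\kappa)}\ \le\ S(\lceil m^\kappa\rceil,m,2m)\ \le\ m^{\omega(\kappa)+o(1)}. \tag{2}$$

For $\kappa\le1$ an instance consists of $\Theta(m^2)$ numbers. So the linear size of [1] can be retained, up to a factor $m^{o(1)}$, if and only if $\kappa$ is at most the dual exponent $\alpha=\sup\{\kappa:\omega(\kappa)=2\}$.

Recent preprints give $\omega(1)\le 9/4$ [6] and $\alpha\ge1/2$ [7]; see also [8]. With these bounds, $\sqrt m$ objectives fit into an LP of size $m^{2+o(1)}$, and $m$ objectives fit into one of size $m^{9/4+o(1)}$. Our lower bound exceeds $m^2$ by a power of $m$ exactly when $\kappa>\alpha$. The bound $\alpha\le 1/2$ has also been claimed, as reported in the introduction of [9], and it would make $\sqrt m$ the exact threshold. The proof of (2) uses none of these estimates.

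Earlier reductions take other forms. One can add the objectives with rapidly decreasing weights [2, 3]. The LP is then sparse, but its weights depend on the instance, for example through the bit length of rational data, so it is not a formulation in our sense. One can solve a sequence of LPs on shrinking faces; see [4] and its survey. One can also nest optimality conditions, which doubles the system at each level. Lee et al. [5] avoid the doubling with a system of polynomial size, but that system contains complementarity conditions.

The closest precedent for our lower bound is the work of Bürgisser, Karpinski, and Lickteig [10], who bound the cost of computation trees for problems of linear algebra by the cost of matrix multiplication. An LP has auxiliary variables that no tree computes, and we remove them with a penalty argument. Reading a tensor from a Taylor expansion goes back to Strassen [11].

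Our construction borrows the use of scaling to expose always-active constraints from Freund, Roundy, and Todd [12]. It packs a sequence of faces into one system in the spirit of Ramana [13]. It also needs a device similar in purpose to a batch code [15], which we build from the convexity idea of Behrend [14].

## 2 Ties and a Lower Bound from Matrix Multiplication

In this section we show that any formulation contains an algorithm for approximate matrix multiplication. We first recall the notions involved.

Write $\langle p,m,n'\rangle$ for the trilinear form $\operatorname{tr}(Z^TXY)$, where $X$ is $p\times m$, $Y$ is $m\times n'$, and $Z$ is $p\times n'$. The *rank* $R$ of a trilinear form is the least number of products $\ell_1(X)\ell_2(Y)\ell_3(Z)$ of real linear forms that sum to it. Its *border rank* $\underline R$ is the least $J$ for which it is a limit of forms of rank at most $J$. Finally,

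$$\omega(\kappa)=\inf\{e: R\langle\lceil N^\kappa\rceil,N,N\rangle=O(N^e)\}.$$

**Theorem 1 (See [16, Chapters 15 and 20] and [17] for proof)** *The function $\omega$ is continuous and nondecreasing, and $\omega(\kappa)\ge\max\{2,1+\kappa\}$. Moreover:*

*(i) $\underline R\langle\lceil N^\kappa\rceil,N,N\rangle\ge N^{\omega(\kappa)}$ for every $N\ge2$.*

*(ii) For every $\varepsilon>0$, a bilinear algorithm with rational constants multiplies an $N\times N$ matrix by an $N\times\lceil N^\kappa\rceil$ matrix in $O(N^{\omega(\kappa)+\varepsilon})$ operations, additions included.*

Part (i) is Bini's theorem, applied to tensor powers.

Our hard instances are those in which all of the objectives are tied near the origin. Put $n'=n-m$. Given matrices $X,Y,Z$ with positive entries, let $t(X,Y,Z)$ be the instance

$$A=[\,Y\ \ I\,],\qquad b=0,\qquad h^-_{kj}=h^+_{kj}=-1,\qquad c^-_{kj}=1,\qquad (c^+_{kj})=[\,Z\ \ X\,].$$

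For example, if $p=m=n'=1$, the feasible points are $(u,-Yu)$, and near the origin the objective is $Z(u+1)+X(1-Yu)$. The origin is optimal just when the slope $Z-XY$ vanishes. The same holds in general.

**Lemma 1** *The origin is optimal for $t(X,Y,Z)$ if and only if $Z=XY$.*

**Proof:** The feasible points are $x=(u,-Yu)$, and $D(x)-D(0)=(Z-XY)u$ for small $u$. If $Z=XY$, the origin is a local minimizer of every $D_k$ on the feasible region, and hence a global one by convexity. Otherwise, choose a small $u$ with $(Z-XY)u\ne0$. One of $u$ and $-u$ gives a lexicographic improvement. ■

We will need to differentiate a limit. We use four standard facts about semialgebraic sets and functions [18]:

- A semialgebraic function of one variable is eventually monotone.
- A semialgebraic set with empty interior is nowhere dense.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
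- A semialgebraic map is $C^3$ on each cell of some cylindrical decomposition, which can be chosen compatible with finitely many given semialgebraic sets.

**Lemma 2** *Let $B$ be an open ball, and let $\varphi(s,\lambda)$ be semialgebraic and $C^1$ on $B\times(\lambda_1,\infty)$. Suppose that $\varphi(s,\lambda)\to0$ as $\lambda\to\infty$ for each $s\in B$. Then there is a smaller open ball at each point of which $\nabla_s\varphi(s,\lambda)\to0$.*

**Proof:** Fix a coordinate $i$. For each integer $k>\max\{\lambda_1,0\}$ and each sign, consider the relatively closed set

$$\{s\in B:\ \pm\,\partial_i\varphi(s,\lambda)\ge 1/k\text{ for all }\lambda\ge k\}.$$

It contains no segment in direction $i$, since the values of $\varphi$ at the two ends could not both tend to zero. So it has empty interior, and by Baire's theorem so does the union of these sets.

By eventual monotonicity, this union contains every $s$ at which $\partial_i\varphi$ fails to tend to zero. The set of such $s$ is semialgebraic, and is therefore nowhere dense. Choose a ball that avoids it for every $i$. ■

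The next lemma is the main step. It says that auxiliary variables and linear inequalities cannot make the relation $Z=XY$ much cheaper to describe. No regularity of the equations is assumed.

**Lemma 3** *Let $K$ be a polytope in a space whose coordinates $w$ include the entries of $X$, $Y$, and $Z$. For $i=1,\dots,J$, let $q_i=a_ib_i-e_i$, where $a_i,b_i,e_i$ are affine functions of $w$. Put*

$$W=\{w\in K: q_1(w)=\dots=q_J(w)=0\}.$$

*Suppose that $Z=XY$ throughout $W$, and that the projection of $W$ to the coordinates $(X,Y)$ contains an open ball $G$. Then $\underline R\langle p,m,n'\rangle\le4J$.*

**Proof:** For $\xi=(w,Z')$ with $Z'\in\mathbb R^{p\times n'}$, define

$$\Phi_\lambda(\xi)=\|Z(w)-Z'\|^2+\lambda\sum_{i=1}^J q_i(w)^2,\qquad \pi(\xi)=(X(w),Y(w),Z'),$$

where the norm is the Frobenius norm. For $s=(X,Y,Z')\in G\times\mathbb R^{p\times n'}$ and $\lambda>0$, let

$$g_\lambda(s)=\min\{\Phi_\lambda(\xi): w\in K,\ \pi(\xi)=s\},\qquad g(s)=\|XY-Z'\|^2.$$

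Choosing $w\in W$ shows that $g_\lambda(s)\le g(s)$. Hence $\sum_i q_i^2\le g(s)/\lambda$ at a minimizer, and every limit point of minimizers as $\lambda\to\infty$ has $w\in W$. Since $K$ is compact and $Z=XY$ on $W$, we obtain $g_\lambda(s)\to g(s)$.

Select a minimizer $\xi_\lambda(s)$ semialgebraically in $(s,\lambda)$. Take a cylindrical decomposition, with $\lambda$ as the last coordinate, such that on each cell the selection is $C^3$ and its $w$-part stays in the relative interior of one face of $K$. The top cell over an open cell in the $s$-space contains a set $B\times(\lambda_1,\infty)$, where $B$ is an open ball.

Apply Lemma 2 to $g_\lambda-g$, then to each of its first partial derivatives in $s$, and then to each of its second partial derivatives. This gives a point $s\in B$ at which

$$\nabla^3g_\lambda(s)\longrightarrow\nabla^3g(s). \tag{3}$$

We now compute the left side of (3). Let $E$ be the product of $\mathbb R^{p\times n'}$ with the linear space parallel to the selected face. Fix $\lambda>\lambda_1$ and a direction $\delta$, and write $\xi(\theta)=\xi_\lambda(s+\theta\delta)$ for small $\theta$. The minimizer lies in the relative interior of the face, so

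$$\nabla\Phi_\lambda(\xi(\theta))[\eta]=0\qquad\text{for all }\eta\in E\cap\ker\pi. \tag{4}$$

Differentiating (4) gives $\nabla^2\Phi_\lambda[\xi',\eta]=0$ for the same $\eta$. Also $\xi''\in E\cap\ker\pi$, because $\pi(\xi(\theta))$ is affine in $\theta$. It follows that

$$\frac{d^2}{d\theta^2}g_\lambda(s+\theta\delta)=\nabla^2\Phi_\lambda[\xi',\xi']+\nabla\Phi_\lambda[\xi'']=\nabla^2\Phi_\lambda[\xi',\xi'],$$

$$\frac{d^3}{d\theta^3}g_\lambda(s+\theta\delta)=\nabla^3\Phi_\lambda[\xi',\xi',\xi']+2\nabla^2\Phi_\lambda[\xi',\xi'']=12\lambda\sum_{i=1}^J\nabla q_i[\xi']\,\nabla a_i[\xi']\,\nabla b_i[\xi'].$$

The vector $\xi'(0)$ is linear in $\delta$. So the cubic form $\nabla^3g_\lambda(s)[\delta,\delta,\delta]$ is a sum of $J$ products of three linear forms. By the identity

$$24abc=(a+b+c)^3-(a+b-c)^3-(a-b+c)^3+(a-b-c)^3,$$

it is a sum of $4J$ cubes of linear forms.

Write $\delta=(\dot X,\dot Y,\dot Z)$, and keep only the terms that have degree one in each of the three blocks. Each cube contributes a trilinear form of rank at most one, so $\nabla^3g_\lambda(s)$ yields a form of rank at most $4J$. On the other hand,

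$$\nabla^3g(s)[\delta,\delta,\delta]=12\operatorname{tr}\big((\dot XY+X\dot Y-\dot Z)^T\dot X\dot Y\big)$$

yields $-12\operatorname{tr}(\dot Z^T\dot X\dot Y)$. The result follows from (3). ■

**Theorem 2** *Every formulation of type $(p,m,n)$ has at least $\frac18\underline R\langle p,m,n-m\rangle$ nonconstant entries. In addition, its numbers of rows and columns add up to at least $p(n-m)$.*

**Proof:** Let $Q$ be the number of nonconstant entries, and substitute $t=t(X,Y,Z)$. By Lemma 1 and LP duality, $Z=XY$ holds if and only if there are $z$ and $y$ with

$$x=0,\qquad Mz\ge r,\qquad y\ge0,\qquad M^Ty=f,\qquad f^Tz=r^Ty. \tag{5}$$

Each nonconstant entry multiplies at most two variables in (5). Name each such product by a new variable. This turns (5) into linear constraints together with at most $2Q$ equations of the form used in Lemma 3.

Require also that the entries of $X$ and $Y$ lie in $[1,2]$ and that those of $Z$ are at least $1$. Every solution satisfies $Z=XY$, and every $(X,Y)$ in the box occurs in some solution. Let $W_k$ be the set of solutions with all coordinates in $[-k,k]$. The projections of $W_1,W_2,\dots$ are compact and cover the box, so one of them has interior by Baire's theorem. Lemma 3 gives $\underline R\langle p,m,n-m\rangle\le8Q$.

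For the second claim, fix positive $X,Y$ and a solution $(z,y)$ of (5) at $Z=XY$. Now vary $Z$, and ask that $Mz-r$ and $M^Ty-f$ keep their values. This imposes one affine equation on $Z$ for each row and each column. Under these equations $z$ and $y$ stay feasible and complementary, so the origin stays optimal as long as $Z$ is positive. By Lemma 1, $XY$ is an isolated solution of the equations. There must therefore be at least $p(n-m)$ of them. ■

Theorems 1(i) and 2 give the lower bound in (2). The same argument covers two relaxations of Definition 1.

First, suppose that the LP need only find some optimal point, so that its optimal set is nonempty and projects into $O(t)$. For $p\ge2$, use $p-1$ objectives as above and let $D_p(x)=\sum_j|x_j|$. Then $O(t)=\{0\}$ if $Z=XY$, and $0\notin O(t)$ otherwise. Hence Theorem 2 holds with $p-1$ in place of $p$.

Second, suppose that the LP is produced by a finite computation tree that uses real constants, the four arithmetic operations, and sign tests. If each path has at most $T$ multiplications and divisions and writes at most $Q$ entries, the rest being zero, then

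$$\underline R\langle p,m,n-m\rangle\le 4T+8Q.$$

To see this, test the sign of each divisor, and form the sets $W_k$ separately for each leaf. Add a variable for each intermediate result, so that each multiplication or division is one more equation $q_i=0$. Replace each strict test "$>0$" by "$\ge1/k$". There are still countably many compact sets, and the proof is unchanged.

This argument also permits guessed values. A nearly quadratic nondeterministic algorithm for real matrix products was announced in [19]. Any such algorithm that is confined to the operations above would give $\omega(1)=2$.

## 3 Construction of a Matching Linear Program

In this section we build a formulation that meets the lower bound. The plan is to run the sequential method inside one system of linear inequalities, and to let its stages share their multiplications by $A$ and by the breakpoints. We begin with the components of the system.

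**Definition 2 (Bit)** *A* **bit** *is a function $\sigma$ from instances to $\{0,1\}$. It is carried by two nonnegative variables $\sigma^0$ and $\sigma^1$. For a given instance $t$, the variable $\sigma^{\sigma(t)}$ is* **live** *and the other is* **dead**.

Our constraints will force dead variables to vanish and allow live ones to be as large as needed.

A *gate* produces a bit from earlier bits. The constant bit $1$ is given by $\sigma^0=0$. Negation exchanges the two variables. The conjunction $\tau$ of $\sigma$ and $\mu$ is given by

$$\tau^1\le\sigma^1,\qquad \tau^1\le\mu^1,\qquad \tau^0\le\sigma^0+\mu^0.$$

A *query* is a linear program

$$\min\{c^Tv:\ N_iv\ge r_i\text{ for every }i\text{ with }\sigma_i(t)=1\}$$

that has an optimal solution for every instance. The input bits $\sigma_i$ tell which rows are *present*. The output bit $\tau_i$ is $1$ if row $i$ is present and holds with equality at every optimal solution, and is $0$ otherwise. In the first case we call the row *tight*. We represent the query by

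$$\begin{gathered}\theta\ge1,\qquad N^Ty=\theta c,\qquad c^Tv=r^Ty,\\ 0\le\tau_i^1\le y_i\le\sigma_i^1,\qquad 0\le\tau_i^0\le N_iv-\theta r_i+\sigma_i^0\quad\text{for all }i.\end{gathered} \tag{6}$$

For example, the query $\min\{v:v\ge h,\ v\ge l\}$ compares two numbers, since its second row fails to be tight exactly when $h>l$.

A *network* is a list of equations, each of which defines a new variable $w'$ from earlier ones. The new variable is a sum of two variables, a variable times an affine function of $t$, or a *switch* $w'=\sigma(t)w$. A switch is represented by

$$-\sigma^0\le w'-w\le\sigma^0,\qquad -\sigma^1\le w'\le\sigma^1.$$

Each equation of a network adds $O(1)$ to the size.

A product that occurs in (6), such as $\theta r_i$ or a matrix times a block of variables, may be replaced by new variables that a network supplies. In that case the coefficient need not be affine in $t$. A network *serves* a set of queries if its inputs are variables of those queries and, for every instance, it returns to each query exactly the products requested. Returned products count as variables of that query, and may be passed on to a further network.

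**Lemma 4** *Consider a sequence of gates and queries, together with networks that serve the queries. Suppose that each step uses only bits from earlier steps, and that the bits controlling a network are produced before all of the queries it serves. Then the combined system is feasible for every instance. In each of its solutions, all dead variables vanish and $v/\theta$ is optimal in every query. If the last step is a query, this remains true when its $\theta$ is fixed at $1$.*

**Proof:** Take any solution, and proceed from the first step to the last. If the dead inputs of a gate vanish, so does its dead output.

At a query, the dead inputs vanish, and so do the dead variables that control the networks serving it. The supplied products are therefore correct, and (6) says that $(v,y)/\theta$ is an optimal primal-dual pair. If row $i$ is tight, then $\tau^0_i=0$. If it is absent, then $y_i=0$. If it is present but not tight, then $y_i=0$ by complementary slackness. In the last two cases $\tau_i^1=0$, so the dead output always vanishes.

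To construct a solution, set all dead variables to zero and proceed from the last step to the first. On reaching a step, consider the constraints of later steps and of networks that use its output bits. Apart from the variables carrying input bits, everything in these constraints already has a value. For a network this is so because all of the queries it serves come later, which lets us evaluate its equations. Variables carrying input bits only relax these constraints as they increase. Give each live output a value large enough to satisfy every such constraint in which it occurs.

If the step is a query, take a strictly complementary optimal pair, which exists by the Goldman–Tucker theorem [20], and put $y_i=0$ on absent rows. Then $y_i>0$ on tight rows, and all other present rows have positive slack. Multiply the pair by a $\theta\ge1$ so large that these quantities exceed the values just given to the live outputs.

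A constraint whose input variables are all dead now holds by construction. Every other constraint is satisfied when one of its live inputs is reached. The outputs of the last step are unused, so there we may set them to zero and take $\theta=1$. ■

The bounds on $x_j$ at stage $k$ will be breakpoints from earlier stages, and which ones they are depends on the instance. Offering every earlier breakpoint to every stage would cost $p^2n$ entries, which is too many. The next two lemmas reduce this to $O(p^{1+\varepsilon}n)$.

**Lemma 5** *Fix $\varepsilon>0$, and let $h_0,\dots,h_{q-1}$ be entries of the data. There is a network of size $O(q^{1+\varepsilon})$, with rational constants, that maps $w\in\mathbb R^q$ to $h_aw$. The index $a$ is given by $O(\log q)$ bits that indicate its digits in a fixed base.*

**Proof:** First let $q=B=L^g$, and index both $h$ and $w$ by $\{0,\dots,L-1\}^g$. In the variables $\zeta=(\zeta_1,\dots,\zeta_g)$ and $\eta$, form the product

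$$\Big(\sum_u h_u\,\zeta^u\eta^{u\cdot u}\Big)\Big(\sum_{v'} w_{v'}\,\zeta^{v'}\eta^{2a\cdot v'}\Big).$$

A pair $(u,v')$ contributes to the monomial $\zeta^{a+v}\eta^{a\cdot a+2a\cdot v}$ only if

$$v-v'=u-a\qquad\text{and}\qquad u\cdot u-a\cdot a=2a\cdot(v-v').$$

These equations give $\|u-a\|^2=0$. So the coefficient of this monomial is $h_aw_v$.

The product has degree less than $2L$ in each $\zeta_i$ and less than $3gL^2$ in $\eta$. It can therefore be found by evaluation and interpolation on an integer grid with $C=3gL^2(2L)^g$ points. The first factor does not involve $a$. Hence there are rational matrices $U_a$ and $V_a$, and diagonal $C\times C$ rational matrices $\Delta_u$ independent of $a$, such that

$$U_a\Delta_uV_a=\begin{cases}I&\text{if }u=a,\\0&\text{otherwise.}\end{cases}$$

For $L=2^g$ we have $\log C/\log B\to1$ as $g\to\infty$. Fix $g$ so that $B<C\le B^{1+\varepsilon}$.

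For general $q$, pad with zeros to the next power $B^s$, and write indices as words of $s$ digits. Then

$$\Big(\bigotimes_{i=1}^sU_{a_i}\Big)\Big(\sum_uh_u\bigotimes_{i=1}^s\Delta_{u_i}\Big)\Big(\bigotimes_{i=1}^sV_{a_i}\Big)=h_aI.$$

The middle matrix is diagonal, with $C^s$ entries that are linear in $h$. Apply each outer matrix one Kronecker factor at a time. This takes $\sum_{i=1}^sC^{i-1}B^{s-i}=O(C^s)$ applications of a matrix $V_{a_i}$ or $U_{a_i}$.

Each application is a network of constant size: apply all $B$ candidate matrices, switch each result by the bit for its digit, and add. The total size is $O(C^s)=O(q^{1+\varepsilon})$. ■

A *register* is defined by entries $h_0,\dots,h_{q-1}$ of the data and by bits $\mu_0,\dots,\mu_{q-1}$, produced in that order. Its initial content is $l^{(0)}=0$. Its content $l^{(i+1)}$ is $h_i$ if $\mu_i=1$, and $l^{(i)}$ otherwise.

**Lemma 6** *Suppose that each content $l^{(i)}$ multiplies $O(1)$ variables, all in queries that come after $\mu_{i-1}$. These products can be supplied by gates and networks of total size $O(q^{1+\varepsilon})$ that meet the conditions of Lemma 4.*

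**Proof:** By taking $O(1)$ copies, we may assume that $l^{(i)}$ multiplies a single variable $w_i$. Consider the integer intervals

$$I=[\,2a2^e,(2a+1)2^e)\subseteq[0,q),\qquad I'=I+2^e,$$

where $a,e\ge0$ are integers. The binary expansion of $i$ shows that $[0,i)$ is the disjoint union of the $O(\log q)$ intervals $I$ with $i\in I'$.

For each $I$, use Lemma 5 with the entries $h_k$, $k\in I$, and the inputs $w_i$, $i\in I'$, taking missing inputs to be zero. Let it select the last $k\in I$ with $\mu_k=1$, or the first element of $I$ if there is none. The digits of this index take $O(|I|\log q)$ gates. They are available as soon as the bits in $I$ are, which is before any query that this network serves.

The product $l^{(i)}w_i$ is the one returned by the last interval in the partition of $[0,i)$ that contains a $k$ with $\mu_k=1$. It is zero if there is no such interval. We pick it out with $O(\log q)$ gates and a network of $O(\log q)$ switches and sums that serves only the query containing $w_i$. The total size is

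$$O\Big(\sum_{2^e\le q}\frac q{2^e}\,2^{e(1+\varepsilon)}+q\log^2q\Big)=O(q^{1+\varepsilon}).\qquad■$$

It remains to relate corners to extreme points. Let $P(x)=(x,\gamma^1(x),\rho^1(x),\dots,\gamma^p(x),\rho^p(x))$.

**Lemma 7** *The map $P$ is affine on $O(t)$, and the corners in $O(t)$ are exactly its extreme points.*

**Proof:** The set $O(t)$ is convex, and each $D_k$ is constant on it. Since $D_k$ is a positive combination of the convex functions $\gamma^k_j$ and $\rho^k_j$, each of these is affine on $O(t)$.

Suppose that $x\pm v\in O(t)$. If $x_j$ is a breakpoint, the corresponding $\gamma^k_j$ or $\rho^k_j$ is affine on this segment only if $v_j=0$. So $v$ is a null vector of $A$ supported on $\beta(x)$, and $v=0$ if $x$ is a corner.

Conversely, suppose that $x\in O(t)$ is not a corner. Take a null vector $v\ne0$ supported on $\beta(x)$. For small $|\theta|$, the vector $D(x+\theta v)$ is affine in $\theta$, and the optimality of $x$ makes it constant. So $x$ is not extreme. ■

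**Theorem 3** *Fix $\kappa\ge0$ and $\varepsilon>0$. Every type $(p,m,n)$ with $p\le\lceil n^\kappa\rceil$ has a formulation of size $O(n^{\omega(\kappa)+\varepsilon})$ with the following properties.*

*(i) Its feasible region is $P(O(t))\times\mathcal Z(t)$, where $\mathcal Z(t)$ is a nonempty polyhedron in a nonnegative orthant. Its objective is $f^Tz'$ for $z'\in\mathcal Z(t)$, and $f$ may be any fixed positive vector.*

*(ii) For each instance, and each positive $f$ outside finitely many hyperplanes that depend on the instance, the optimal set is $P(O(t))\times\{z^*\}$ for a single $z^*$. The bijection $x\mapsto(P(x),z^*)$ then maps the corner optimal solutions onto the basic optimal solutions.*

*(iii) If the entries of $f$ are linearly independent over $\mathbb Q$, the conclusion of (ii) holds for all rational instances at once.*

**Proof:** Let $F_0=\{x:Ax=b\}$ and $F_k=\operatorname{argmin}\{D_k(x):x\in F_{k-1}\}$, so that $F_p=O(t)$. For each $j$ we keep two registers, $l_j$ and $u_j$, over the list $h^-_{1j},h^+_{1j},\dots,h^-_{pj},h^+_{pj}$. After stage $k$, the set $F_k$ will be described by $Ax=b$ and by some of the rows

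$$x_j\ge l_j,\qquad x_j\le l_j,\qquad x_j\le u_j,\qquad x_j\ge u_j. \tag{7}$$

Bits record which rows are present. The second row is present only if the first is, and the fourth only if the third is. Initially all are absent.

Stage $k$ begins with the following query, in its own copy of the variables:

$$\min\{(c^-_k)^T\gamma^k+(c^+_k)^T\rho^k:\ x\in F_{k-1}\text{ and (1) holds}\}.$$

It is feasible and bounded below. Its optimal face is obtained by making the tight rows equations, and this face projects onto $F_k$. Eliminating $\gamma^k$ and $\rho^k$ shows that $F_k$ is obtained from $F_{k-1}$ by adding the conditions below.

| Tight row | Added condition |
|---|---|
| $x_j\ge l_j$ | $x_j\le l_j$ |
| $x_j\le u_j$ | $x_j\ge u_j$ |
| $\gamma^k_j\ge0$ | $x_j\ge h^-_{kj}$ |
| $x_j+\gamma^k_j\ge h^-_{kj}$ | $x_j\le h^-_{kj}$ |
| $\rho^k_j\ge0$ | $x_j\le h^+_{kj}$ |
| $x_j-\rho^k_j\le h^+_{kj}$ | $x_j\ge h^+_{kj}$ |

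We record the first two conditions by updating the bits of (7). We then process $h=h^-_{kj}$, followed by $h=h^+_{kj}$.

If $x_j\ge h$ is required, we write $h$ into $l_j$ exactly when the row $x_j\ge l_j$ is absent or $h>l_j$, and we make that row present. No write occurs while $x_j\le l_j$ is present, because $F_k\ne\emptyset$. Upper bounds are treated symmetrically. This takes $O(1)$ gates and comparison queries for each $j$, and it restores the description (7).

After stage $p$ we make one last query, in variables $(\bar x,\bar\gamma,\bar\rho)$ and with $\theta=1$. It minimizes the sum of all the $\bar\gamma^k_j$ and $\bar\rho^k_j$, subject to $\bar x\in F_p$ and to (1) for every $k$. Its optimal solutions have the form $P(\bar x)$ with $\bar x\in O(t)$.

We now count the entries. The queries request $p+1$ products of $A$ with a vector, and $p+1$ products of $A^T$ with a vector. We supply each of these two batches by the algorithm of Theorem 1(ii). Each of its multiplications is a linear form in $A$ times a linear combination of query variables. So the algorithm is a network without switches, and its size is $O(n^{\omega(\kappa)+\varepsilon})$.

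By Lemma 6, the $2n$ registers cost $O(np^{1+\varepsilon'})$ for any fixed $\varepsilon'>0$. Since $\omega(\kappa)\ge1+\kappa$, this is within the stated bound when $\varepsilon'$ is small. All remaining constraints cost $O(pn)$.

Write every variable introduced so far as a difference of two nonnegative variables, and let $\mathcal Z(t)$ be the resulting solution set. By Lemma 4 it is nonempty. At each of its points, $(c^-_k)^T\bar\gamma^k+(c^+_k)^T\bar\rho^k$ equals the value $D_k^*$ that $D_k$ takes on $O(t)$.

Finally, adjoin new variables $(x,\gamma,\rho)$ and require $Ax=b$, the constraints (1) for every $k$, and

$$(c^-_k)^T\gamma^k+(c^+_k)^T\rho^k\ \le\ (c^-_k)^T\bar\gamma^k+(c^+_k)^T\bar\rho^k\qquad(k=1,\dots,p).$$

This adds $O(mn+pn)$ entries. Every point of $P(O(t))$ satisfies these constraints. Conversely, they imply $D_k(x)\le D^*_k$ for all $k$. So $x\in O(t)$ and equality holds throughout, and the positivity of the slopes forces $(x,\gamma,\rho)=P(x)$. The feasible region is therefore $P(O(t))\times\mathcal Z(t)$. A positive $f$ attains its minimum on $\mathcal Z(t)$, which proves (i).

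The minimizers of $f$ form a bounded face of $\mathcal Z(t)$. This face is a single point unless $f$ is orthogonal to the difference of two distinct vertices. Together with Lemma 7, this proves (ii). For a rational instance the vertices are rational, since all constants in the constraints are rational. This proves (iii). ■

The construction extends to any fixed pattern of infinite breakpoints, such as the one used in [1] to enforce $x\ge0$. We delete the corresponding variable $\gamma^k_j$ or $\rho^k_j$ along with its two rows, and replace the register entry by a zero that is never written. The proof of Lemma 7 is unchanged. The optimal set of the LP in [1], when nonempty, is the image of the lexicographic optimal set under the same kind of lift. So its basic optimal solutions do come from corners, which answers the second question of that paper.

If we write $A$ directly into each query instead of using fast multiplication, the formulation has $O(p^{1+\varepsilon}n)$ rows and columns. The second bound of Theorem 2 is therefore also nearly attained when $m\le n/2$.

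In summary, a single LP can represent any number of piecewise linear objectives. When its coefficients are affine in the real data and $n=2m$, the exponent of its least size is the exponent of rectangular matrix multiplication. The auxiliary variables in our LP can be very large, so the construction settles a question of size and is not proposed as a numerical method. Two questions remain open. One is whether order $pm(n-m)$ entries are needed when each coefficient may involve only one item of the data. The other is whether some formulation of polynomial size gives a bijection for all real instances at once.

## References

[1] Brown, A., Gedlaman, A., and Martinez, S., *Analyzing the General Linear Piecewise Lexicographic Programming Problem and an Extension of the Fundamental Theorem of Linear Programming*, 2001.

[2] Sherali, H., and Soyster, A., *Preemptive and Nonpreemptive Multi-Objective Programming: Relationships and Counterexamples*, J. Optim. Theory Appl. 39, 1983.

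[3] Sugishita, N., and Carvalho, M., *Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable*, arXiv:2510.21126.

[4] Tellache, N., Meunier, F., and Parmentier, A., *Linear Lexicographic Optimization and Preferential Bidding System*, arXiv:2201.08907.

[5] Lee, D., Li, J., Peters, L., Bakirtzis, G., and Fridovich-Keil, D., *Breaking Exponential Complexity in Games of Ordered Preference: A Tractable Reformulation*, arXiv:2603.26950.

[6] OpenAI, *An Upper Bound of 9/4 for the Matrix Multiplication Exponent*, preprint, github.com/openai/math, 2026.

[7] Uznański, P., *Rectangular Matrix Multiplication from Polynomial Products*, arXiv:2610.10494.

[8] Amanov, A., van den Berg, M., and Zuiddam, J., *Multiplying Matrices via Polynomials: Exposition and Barriers*, arXiv:2610.30054.

[9] *Rectangular k-Wise Matrix Multiplication, Triangle Listing, and Unified Fine-Grained Refutations*, arXiv:2612.27091.

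[10] Bürgisser, P., Karpinski, M., and Lickteig, T., *Some Computational Problems of Linear Algebra as Hard as Matrix Multiplication*, Comput. Complexity 1, 1991.

[11] Strassen, V., *Vermeidung von Divisionen*, J. Reine Angew. Math. 264, 1973.

[12] Freund, R., Roundy, R., and Todd, M., *Identifying the Set of Always-Active Constraints in a System of Linear Inequalities by a Single Linear Program*, MIT Sloan working paper, 1985.

[13] Ramana, M., *An Exact Duality Theory for Semidefinite Programming and Its Complexity Implications*, Math. Programming 77, 1997.

[14] Behrend, F., *On Sets of Integers Which Contain No Three Terms in Arithmetical Progression*, Proc. Nat. Acad. Sci. USA 32, 1946.

[15] Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A., *Batch Codes and Their Applications*, STOC, 2004.

[16] Bürgisser, P., Clausen, M., and Shokrollahi, M., *Algebraic Complexity Theory*, Springer, 1997.

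[17] Lotti, G., and Romani, F., *On the Asymptotic Complexity of Rectangular Matrix Multiplication*, Theoret. Comput. Sci. 23, 1983.

[18] van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[19] Wiedermann, J., *Fast Nondeterministic Matrix Multiplication via Derandomization of Freivalds' Algorithm*, Lecture Notes in Computer Science 8705, 2014.

[20] Goldman, A., and Tucker, A., *Theory of Linear Programming*, in Linear Inequalities and Related Systems, Princeton University Press, 1956.
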